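# A short proof of exactness for branch-and-price with tri-partite branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacquillat, Li, Ramé and Wang (2023) allocate shared resources across contagion systems with a branch-and-price algorithm that has three branching rules. Their main theorem states that the algorithm stops at an optimal solution. This paper proves it from one observation: every rule branches at a value strictly between two values that the variable can still take, so every child node loses one of them. The proof treats all branches alike and bounds the depth of the tree explicitly. It also determines the scope of the theorem. Read literally, the termination claim can fail through unbounded integer variables or through an unspecified tie. With that tie resolved, we prove the theorem under a boundedness condition that is necessary and sufficient. Neither qualification restricts the four original applications.

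## 1. Introduction

Contagion models describe how diseases, products and traffic jams spread. Using them to allocate resources leads to discrete optimization problems constrained by non-linear differential equations. Jacquillat et al. (2023) solve such problems by selecting one allocation plan per population segment, via branch-and-price. Since costs are non-linear, a mixture of plans may average to a feasible allocation without having the cost of that allocation. They therefore add a three-way, or *tri-partite*, disjunction to the usual two-way disjunctions.

Their Theorem 1 asserts that, with exact pricing, the algorithm terminates with an optimal solution. The proof shows that branching cuts off the current fractional solution. It distinguishes the three rules and, for the last one, partitions the plans in use into three classes and examines each child. Finiteness is then attributed to discreteness.

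**Contributions and outline.** This paper gives a proof that never asks whether a fractional solution is cut off. After stating the problem (Section 3), we describe a node by the values left to each variable (Section 4). All three rules then satisfy the same inequality, and termination follows by counting deleted values. Two examples show that the original statement needs the qualifications that we add (Section 5). Appendix A contains the proofs, which use no outside result beyond linear optimization duality.

## 2. Literature review

**Branch-and-price in non-linear optimization.** The formulation, the algorithm and the theorem are due to Jacquillat et al. (2023). We know of no other proof of the theorem. Our comparisons refer to their arXiv text; we have not examined the proof in the 2025 journal version. Allman and Zhang (2021) apply branch-and-price (Barnhart et al. 1998) to a related class of non-convex problems, leaving the branching rule to each application. They note that a finite decision set may omit integer points of its convex hull, which is the phenomenon behind our second example.

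**Branching and finite convergence.** Our ingredients are classical. Following a feasible solution down the tree is the standard optimality argument for branch-and-bound (Land and Doig 1960, Dakin 1965). Bounding depth by shrinking finite domains is folklore; see arXiv:2612.25959 for a recent use. Branching through restrictions on the components of columns was developed by Vanderbeck and Wolsey (1996), Villeneuve et al. (2005) and Vanderbeck (2011). Carøe and Schultz (1999) branch at the average of disagreeing subproblem solutions in stochastic optimization. Our contribution is to reduce the three rules to one such counting argument and to identify when the theorem holds.

## 3. The set partitioning problem: definition and formulation

Segment $i=1,\dots,n$ receives, at epoch $s=1,\dots,S$, an allocation from a finite set $\mathcal F_{is}\subset\mathbb R^{d_{is}}$. A *plan* $p$ is an element $(\alpha^p_{i1},\dots,\alpha^p_{iS})$ of $\mathcal P_i=\mathcal F_{i1}\times\dots\times\mathcal F_{iS}$. The dynamics enter only through the plan costs $C_i^p$, which we allow to be arbitrary real numbers. The problem is

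$$
\begin{aligned}
(\mathcal{SP})\qquad \min\quad & \sum_{i=1}^n\sum_{p\in\mathcal P_i}C_i^pz_i^p+d^\top y\\
\text{s.t.}\quad & \sum_{i=1}^n\sum_{p\in\mathcal P_i}u_{sji}^\top\alpha^p_{is}z_i^p+v_{sj}^\top y\ge w_{sj}\quad\forall s,j, &&(1)\\
& \sum_{p\in\mathcal P_i}z_i^p=1\quad\forall i, &&(2)\\
& z\text{ binary},\qquad y\in\mathbb Z^q\times\mathbb R^r .
\end{aligned}
$$

Write $x_{is}=\sum_p\alpha^p_{is}z_i^p$, and let $x^k_{is}$ and $\alpha^{pk}_{is}$ denote $k$-th components. A *branching variable* $\xi$ is one of the $x^k_{is}$ or one of $y_1,\dots,y_q$. Its set of *admissible values* is $A_\xi=\{b^k:b\in\mathcal F_{is}\}$ if $\xi=x^k_{is}$, and $A_\xi=\mathbb Z$ if $\xi=y_\ell$.

## 4. The method: convergence and exactness of branch-and-price

We restate the node relaxations (Section 4.1) and the algorithm (Section 4.2) in terms of domains, and then state the theorem (Section 4.3).

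### 4.1. Solving the node relaxations via column generation

A *node* assigns to each $\xi$ a *domain* $D_\xi$, which is the intersection of $A_\xi$ with an interval. At the root, $D_\xi=A_\xi$. The *relaxation* of a node is obtained from $(\mathcal{SP})$ by:

- keeping only the plans whose components all lie in their domains; and
- replacing the integrality constraints with $z\ge0$ and $y_\ell\in\operatorname{conv}(D_{y_\ell})$ for $\ell\le q$.

As in Jacquillat et al. (2023), restrictions on allocations thus apply to each plan, not merely to the average.

Column generation solves a restricted master problem over a subset of the node's plans. It then finds a plan of minimum reduced cost in each segment (*pricing*), adds those with negative reduced cost, and repeats until there are none. An infeasible restricted master is handled by the usual Phase I. As in the original theorem, pricing is exact. We also take the root relaxation to be bounded below, since the first step of the algorithm is otherwise undefined.

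**Proposition 1.** *At every node, column generation solves the relaxation, or proves it infeasible, in finitely many rounds.*

This fact is standard, and we prove it only for completeness.

### 4.2. Summary of the branch-and-price algorithm

Hats denote values in the solution of the current relaxation. The child "$\xi\le\hat\xi$" is the current node with all values violating this condition deleted from $D_\xi$, and similarly for other conditions. Domains contain only admissible values, so these children coincide with those that Jacquillat et al. (2023) define through floors and ceilings.

**Algorithm 1.** Start with the root as the only open node, no incumbent, and $UB=+\infty$.

1. Remove any node from the open list and solve its relaxation. Let $OBJ$ be its value ($+\infty$ if infeasible) and $(\hat z,\hat y)$ its solution.
2. If $(\hat z,\hat y)$, or the output of an optional finite heuristic, is feasible for $(\mathcal{SP})$ and costs less than $UB$, make the best such solution the incumbent and set $UB$ to its cost. If now $OBJ\ge UB$, close the node and go to Step 6.
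3. *Branching on $y$.* If some $\hat y_\ell$ with $\ell\le q$ is fractional, choose such a $\xi=y_\ell$. Open the children $\xi\le\hat\xi$ and $\xi\ge\hat\xi$, and go to Step 6.
4. *Bi-partite branching.* If some $\hat x_{is}\notin\mathcal F_{is}$, choose an allocation variable $\xi$ maximizing $\operatorname{dist}(\hat\xi,A_\xi)$. Open the children $\xi\le\hat\xi$ and $\xi\ge\hat\xi$, and go to Step 6.
5. *Tri-partite branching.* Choose $\xi=x^k_{is}$ maximizing $\sum_p\hat z_i^p\,|\alpha^{pk}_{is}-\hat\xi|$. Open the children $\xi<\hat\xi$, $\xi=\hat\xi$ and $\xi>\hat\xi$.
6. If no node is open, stop and return the incumbent. Otherwise, go to Step 1.

Call $x^k_{is}$ *split* if two plans of positive weight in segment $i$ differ in that component. The original description leaves ties unspecified. We resolve one of them: **ties in Step 4 are broken in favor of a split variable.** All other choices are arbitrary.

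### 4.3. Finite convergence and exactness

A fractional number lies strictly between its floor and its ceiling. An average of unequal numbers, with positive weights, lies strictly between the smallest and the largest. Every branch therefore deletes a value from a domain, which yields the theorem.

**Theorem 1.** *Consider any run of Algorithm 1.*

*(i) The run stops if and only if the values $\hat y_\ell$ at which it branches in Step 3 form a bounded set. If they lie in $[-R,R]$ for an integer $R\ge0$, the tree has depth at most*
$$H=(2R+1)q+\sum_{i,s,k}\big|A_{x^k_{is}}\big|.$$

*(ii) If the run stops, it returns an optimal solution of $(\mathcal{SP})$, unless $(\mathcal{SP})$ is infeasible, in which case $UB=+\infty$.*

*In particular, every run is finite and exact if $q=0$ or if $y_1,\dots,y_q$ are bounded over the root relaxation.*

## 5. Scope of the theorem

Neither the boundedness condition nor the tie-breaking rule can be dropped. Both examples have $n=S=1$ and possess an optimal solution.

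### 5.1. Unbounded integer variables

Take a single plan of cost zero and the following variant of a familiar parity example:
$$\min\{y_3:\ 2y_1-2y_2+y_3=1,\ y\ge0,\ y\in\mathbb Z^2\times\mathbb R\}.$$
The optimum is $1$. Consider a node with no upper bound on $y_1$ or $y_2$, such as the root. Its relaxation contains $(t+\tfrac12,t,0)$ for large $t$. Hence $OBJ=0<UB$ and $\hat y_1-\hat y_2=\tfrac12$, so Step 3 applies. The right child again has no upper bound. Thus no run stops, although every branching cuts off the current solution.

### 5.2. Ties in bi-partite branching

Take no $y$ variable, and let $\mathcal F_{11}=\{(0,0,0),(1,0,0),(0,1,0),(2,2,0)\}$. Minimize $x^1+x^2$ subject to $x^1\ge1$ and $x^2\ge1$. The optimum is $4$. The relaxation has value $2$, with $\hat x=(1,1,0)\notin\mathcal F_{11}$, so Step 4 applies.

Every component of $\hat x$ is admissible, a possibility that the second case of the original proof overlooks. All three variables therefore tie at distance zero. Choosing $x^3$, which is not split, creates two copies of the node, and this choice can be repeated forever.

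### 5.3. The original applications

Neither issue arises in the four problems of Jacquillat et al. (2023). There, the integer variables outside the plans are absent or bounded. Moreover, each $\mathcal F_{is}$ is the intersection of a Cartesian grid with a convex set, so $\hat x_{is}\notin\mathcal F_{is}$ forces an inadmissible component. The maximum in Step 4 is then positive, and every maximizer is automatically split.

## 6. Conclusion

The proof uses two properties of the disjunctions: the children cover the domain, and each child lies on one side of a value interior to that domain. It therefore applies to other rules as well. For instance, Steps 4 and 5 can be replaced by the single disjunction $(\xi\le\hat\xi)\lor(\xi>\hat\xi)$ on any split variable. The middle branch may help in computation, but exactness does not require it.

## Appendix A. Technical details

### A.1. Proof of Proposition 1

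A feasible restricted master has optimal primal and dual solutions, because the root relaxation is bounded below. Its plans have non-negative reduced costs, so every round but the last adds a new plan. There are finitely many plans, hence finitely many rounds. In the last round, no plan of the node has negative reduced cost. The dual solution is then feasible for the dual of the node relaxation, and weak duality shows that the primal solution is optimal.

If the initial restricted master is infeasible, add a non-negative artificial variable to the left side of each constraint in (1)–(2), and minimize the sum of these variables. This problem is feasible with $z=0$ and is bounded below, so the same argument applies. A positive optimum proves the node infeasible. A zero optimum provides a feasible restricted master. ∎

### A.2. Proof of Theorem 1

*Part (i).* We claim that, whenever the algorithm branches on $\xi$,
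$$a<\hat\xi<b\qquad\text{for some }a,b\in D_\xi. \tag{3}$$

In Step 3, take $a=\lfloor\hat\xi\rfloor$ and $b=\lceil\hat\xi\rceil$. They belong to $D_\xi$ because it is a set of consecutive integers whose convex hull contains $\hat\xi$.

Steps 4 and 5 are reached only if $\hat z$ is fractional. Some segment then gives positive weight to two distinct plans, so some variable is split. The chosen $\xi$ is split too: unsplit variables score zero, while split variables win ties in Step 4 and score positively in Step 5. Take $a$ and $b$ to be the smallest and largest values of this component among the plans of positive weight. This proves (3).

Every child lies in $\{\xi\le\hat\xi\}$ or in $\{\xi\ge\hat\xi\}$, so it loses $b$ or $a$. Label the edge to that child with $\xi$ and the lost value. Deleted values never return, so the labels along any path from the root are distinct. If Step 3 branches only within $[-R,R]$, there are at most $H$ possible labels, so the depth is at most $H$. Each node has at most three children, so the tree is finite, and the run stops by Proposition 1. Conversely, a run that stops branches at finitely many values, which form a bounded set.

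*Part (ii).* Take any feasible solution of $(\mathcal{SP})$, of cost $\gamma$. Its branching variables lie in the domains of the root. At each branching, the children's domains cover the parent's, so we can follow the solution down to a leaf. It is feasible for the relaxation of that leaf, which was therefore closed with $UB\le OBJ\le\gamma$. Since $UB$ never increases, the final incumbent exists and costs at most $\gamma$. Incumbents are feasible, so it is optimal. If $(\mathcal{SP})$ is infeasible, no incumbent is ever recorded and $UB=+\infty$. ∎
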